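# Choose the coordinate, then decide: optimality and sharp rates of latent-space control at saddles with one unstable direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which representations of a barrier allow a plant-independent decision rule to cross it with minimum energy. For scalar double wells, a layered controller built on the signed distance to the barrier is known to be asymptotically optimal. We treat smooth control-affine plants of any dimension, at a hyperbolic saddle whose single unstable mode is actuated. The layered controller is asymptotically optimal from all starting states near the saddle if and only if its barrier coordinate is, locally and on the starting side, a function of one canonical coordinate. For the other coordinates we give the residual cost exactly. For the optimal ones we determine the excess energy at horizon $\tau$: it is of exact order $\tau e^{-2\lambda\tau}$, where $\lambda$ is the unstable eigenvalue, unless an explicit vector vanishes, in which case it is $O(e^{-2\lambda\tau})$. Under full actuation we also characterize, near the saddle, optimality at every finite horizon. Finally, in fully actuated double wells with a coercive Lyapunov function, the canonical coordinate gives asymptotically optimal crossings from almost every state whose crossing cost is positive and below that of the well bottom.

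## I. Introduction

Choices between two alternatives are often modeled as transitions between attractors of a neural population [1]. Recordings also indicate that prefrontal representations are reused across tasks with a common structure [2]. If neurons act as feedback controllers [3], it is natural to ask how much performance is lost when one decision rule serves many plants and only the representation feeding it is adapted.

For saddles, a candidate rule is rectified linear feedback. Behera et al. [4] obtained it from minimum-energy transfer near linearized saddles in one and two dimensions. Ságodi et al. [5] obtained it as a small-noise limit for linearized saddles of any dimension with one unstable mode, and used it as a local approximation for nonlinear plants. De Oliveira [6] treated nonlinear scalar double wells. There, a translation of state, input and time reduces every plant to one linear model. The main theorem of [6] says that the excess energy of the resulting layered controller tends to zero with the horizon $\tau$, and its proof bounds this excess by a quantity of order $e^{-\lambda\tau}$. That paper leaves open the case of higher-dimensional saddles, and the dependence of the loss on the representation of the barrier.

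We answer both questions for $C^\infty$ plants $\dot x=f(x)+G(x)u$ at a hyperbolic saddle with one unstable mode, which the input must reach. The answer is governed by two functions attached to a barrier coordinate $\varphi$: an energy weight $\rho$ and a time weight $q$.

Our main results are Theorems 3 and 4. The first shows that, near the saddle, translation and optimization commute asymptotically exactly when $\rho$ is a function of $\varphi$ on the starting side. This is automatic in one dimension. In higher dimensions it determines the level sets of $\varphi$ on that side, and the signed distance can fail it. The second theorem gives the sharp size of the excess energy for such coordinates, which doubles the exponent of [6] even for smooth scalar plants. In addition, Theorem 2 identifies coordinates that lose nothing at any horizon, and Theorem 1 carries the construction from the saddle into the well for fully actuated double wells.

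Several ingredients come from earlier work. The layered architecture is that of [6]. The equation for the canonical coordinate is the eikonal equation of small-noise exit problems [7]. It was solved near saddles through Lagrangian manifolds in [8], a method also standard in control [9], and we claim no novelty for Proposition 1. That matching the level sets of the value function suffices for optimality has a known counterpart for Sontag-type stabilizers [10], [11]. Theorem 1 adapts classical regularity arguments for quasipotentials and value functions [12], [13], and Lemma 1 is a turnpike estimate in the spirit of [14]. To our knowledge, the necessity of the level-set condition, the finite-horizon criterion and the sharp rate are new for the crossing problem.

## II. Theoretical framework

### A. Saddles and bistable systems

We consider

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

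where $f$ and $G$ are smooth, meaning $C^\infty$.

**Definition 1 (Actuated saddle).** A zero $x_u$ of $f$ is an *actuated saddle* if $A:=Df(x_u)$ has a simple eigenvalue $\lambda>0$, its other eigenvalues have negative real part, and $G(x_u)^\top\ell\ne0$ for an eigenvector $\ell$ with $A^\top\ell=\lambda\ell$.

An actuated saddle is fixed throughout, and a subscript $*$ denotes evaluation at $x_u$. Its stable manifold is the *barrier*, and $\ell$ points toward the starting side. The next definition is used only in Theorem 1 and Corollary 3.

**Definition 2 (Double well).** The plant is a *fully actuated double well* if $G=I$ and:

1. the zeros of $f$ are $x_u$ and two asymptotically stable points $x_1,x_2$, with basins $\mathcal B_1,\mathcal B_2$;
2. near $x_u$, the starting side of the local stable manifold lies in $\mathcal B_2$ and the other side in $\mathcal B_1$;
3. there is a smooth $P$ with compact sublevel sets and no critical points other than these zeros, such that $\nabla P\cdot f\le-|\nabla P|^2$.

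The last inequality holds for $f=-\nabla P$, and also after adding any field orthogonal to $\nabla P$.

### B. Barrier coordinates and their weights

Let $U$ be a bounded open set containing $x_u$.

**Definition 3 (Barrier coordinate).** A *barrier coordinate* on $U$ is a smooth function $\varphi$ on a neighborhood of $\overline U$ such that

$$\nabla\varphi\cdot f=a\varphi,\qquad b:=G^\top\nabla\varphi\neq0,\tag{2}$$

for a smooth *transport rate* $a>0$.

Evaluating (2) and its derivative at $x_u$ gives $\varphi_*=0$, $a_*=\lambda$ and $\nabla\varphi_*\parallel\ell$. We always choose the sign so that $\nabla\varphi_*$ is a positive multiple of $\ell$. Since $|\varphi|$ cannot decrease under the free flow, $\varphi$ vanishes on the local stable manifold, which is therefore its zero set near $x_u$. Conversely, any smooth defining function of that manifold is a barrier coordinate near $x_u$.

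Set

$$\rho:=\frac a{|b|^2},\qquad q:=a\rho,\qquad N:=\frac{Gb}{|b|^2}.$$

We call $\rho$ the *energy weight* and $q$ the *time weight*, and write $\rho_\pm$ for the extrema of $\rho$ on $\overline U$. The *reaching law* of $\varphi$ and its rescaled closed loop are

$$u_\varphi:=-2\rho\varphi b,\qquad X:=\frac{f+Gu_\varphi}{a}=\frac fa-2\varphi N.$$

The linearization

$$\mathcal A:=DX(x_u)=(I-2N_*\nabla\varphi_*^\top)A/\lambda\tag{3}$$

equals $A/\lambda$ on the stable subspace and satisfies $\nabla\varphi_*^\top\mathcal A=-\nabla\varphi_*^\top$. It is therefore Hurwitz.

**Definition 4 (Balanced and isometric coordinates).** A barrier coordinate is *balanced* if there is a smooth $R:\mathbb R\to(0,\infty)$ such that $\rho=R(\varphi)$ wherever $\varphi\ge0$ in a neighborhood of $\overline U$. It is *isometric* if $\rho\equiv1$.

If $n=1$ and $U$ is an interval, every barrier coordinate is balanced. The coordinate of [6] is $\varphi=x-x_u$ with $G=1$, for which $\rho=a$ and $q=a^2$.

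## III. The barrier-crossing problem

### A. Problem statement

Let $x_0\in U$ with $\varphi_0:=\varphi(x_0)>0$, and let $\varepsilon,\tau>0$. As in [6], put $J_\tau(u):=\frac12\int_0^\tau|u|^2dt$ and

$$V^\varepsilon_\tau(x_0):=\inf\big\{J_\tau(u):\ u\in L^2,\ x([0,\tau])\subset\overline U,\ \varphi(x(\tau))\le-\varepsilon\big\}.\tag{4}$$

In several dimensions a trajectory can leave $U$ sideways, so we need a condition on the data.

**Definition 5 (Admissible pair).** The pair $(x_0,\varepsilon)$ is *admissible* if the orbit of $X$ from $x_0$ stays in $U$ and tends to $x_u$, and the unstable manifold of $f$ runs from $x_u$ to the level $\varphi=-\varepsilon$ inside $U$.

All pairs with $x_0$ near $x_u$ and $\varepsilon$ small are admissible. So are all the pairs considered in [6].

### B. Solution near the saddle

The Hamiltonian of the problem is $H(x,p):=p\cdot f-\frac12|G^\top p|^2$.

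**Proposition 1 (The canonical coordinate).** *There is an isometric coordinate $\psi$ near $x_u$, unique as a germ. Along every trajectory in its domain,*

$$\frac{d}{dt}\psi^2+\frac12|u|^2=\frac12|u-u_\psi(x)|^2.\tag{5}$$

*Proof:* Scale $\ell$ so that $|G_*^\top\ell|^2=\lambda$. The Hamiltonian flow has the hyperbolic equilibrium $(x_u,0)$, with linearization

$$\dot y=Ay-G_*G_*^\top p,\qquad \dot p=-A^\top p.$$

The graph $p=2\ell\ell^\top y$ is invariant and carries the Hurwitz matrix $A-2G_*G_*^\top\ell\ell^\top$, so it is the stable subspace. The local stable manifold is thus a smooth graph over $x$. Both $H$ and the symplectic form vanish on it, because they are preserved by a flow that contracts it to a point. Hence it is the graph of $\nabla W$, where

$$H(x,\nabla W)=0,\qquad W_*=0,\qquad D^2W_*=2\ell\ell^\top.$$

This manifold contains the points $(x,0)$ with $x$ on the local barrier. So $\nabla W$, and then $W$, vanish on the local barrier. Let $\zeta$ be a defining function of it with $\nabla\zeta_*=\ell$. Taylor's formula gives $W=\zeta^2K$ with $K$ smooth and $K_*=1$. Put $\psi:=\zeta\sqrt K$. Dividing $H(x,2\psi\nabla\psi)=0$ by $2\psi$ gives

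$$\nabla\psi\cdot f=|G^\top\nabla\psi|^2\,\psi.\tag{6}$$

Thus $\psi$ is isometric, and expanding the square gives (5).

If $\tilde\psi$ is also isometric, then $H(x,\nabla\tilde\psi^2)=0$, so the graph of $\nabla\tilde\psi^2$ is invariant. The flow on it is the closed loop of $u_{\tilde\psi}$, which is exponentially stable by (3). This graph is therefore the stable manifold, and $\tilde\psi=\psi$ near $x_u$. ∎

### C. Solution inside the well

For a fully actuated double well, let $V(x)$ be the infimum of the energy needed to steer $x$ into $\mathcal B_1$, over all horizons and with no state constraint. Set

$$\mathcal W:=\{x:\ 0<V(x)<V(x_2)\}.$$

For $n=1$, this is the open interval between $x_u$ and $x_2$.

**Theorem 1 (Extension of the canonical coordinate).** *In a fully actuated double well there is an open set $\mathcal W_0\subset\mathcal W$, with $\mathcal W\setminus\mathcal W_0$ of measure zero, that has the following property. For each $x_0\in\mathcal W_0$, $\psi$ extends to an isometric coordinate on some $U\ni x_0$ such that $[\psi]_+^2=V$ on $\overline U$, the set $\overline U\cap\{\psi<0\}$ lies in $\mathcal B_1$, and $(x_0,\varepsilon)$ is admissible for all small $\varepsilon$.*

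*Proof:* *Optimal trajectories.* Definition 2 gives

$$\dot P\le-\tfrac12|\nabla P|^2+\tfrac12|u|^2.\tag{7}$$

A trajectory with $u\in L^2(0,\infty)$ is therefore bounded and uniformly continuous, with $\nabla P\in L^2$ along it. So it converges to a zero of $f$.

Steering along segments at unit speed shows that $V$ is finite and locally Lipschitz. It vanishes on $\mathcal B_1$. It is positive on $\mathcal B_2$: under an input of small enough energy, the state follows the free orbit until it is near $x_2$, a strict local minimum of $P$, and (7) then traps it there.

Dynamic programming gives $V(x)=\min_u\{J_T(u)+V(x(T))\}$ for every $T$, and the direct method gives attainment. Concatenating minimizers yields, from each point, a *calibrated* trajectory, meaning one that attains this minimum for all $T$. Such a trajectory minimizes energy between any two of its points, so

$$u=-p,\qquad\dot x=f-p,\qquad\dot p=-Df^\top p.\tag{8}$$

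Varying the initial point of a segment shows that $p(t)$ is a supergradient of $V$ at $x(t)$. Thus $|p|$ is bounded by the local Lipschitz constant of $V$, and $p=\nabla V$ wherever $V$ is differentiable.

*The value near $x_u$.* Take a small closed ball $B$ about $x_u$. On $B\cap\{\psi\le0\}$ we have $V=0$. Applying $u_\psi$ and using (5) gives $V\le\psi^2$ near $x_u$.

Consider a calibrated trajectory from $x\in B$ with $\psi(x)>0$. If it reaches $\{\psi=0\}$ within $B$, or stays in $B$ forever, then (5) gives $V(x)\ge\psi(x)^2$. Suppose instead that it first exits $B$, for a sequence of starting points tending to $x_u$. The energies tend to zero and the exit times tend to infinity. The exit points then accumulate at some $y\in\partial B$ with $V(y)=0$ and $\psi(y)\ge0$, whose backward free orbit stays in $B$. This point lies on the local unstable manifold, so $\psi(y)>0$ and $y\in\mathcal B_2$, a contradiction.

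Hence $V=[\psi]_+^2$ on an open ball $B_0\subset B$ about $x_u$. Write $B_+:=B_0\cap\{\psi>0\}$.

*Regular points.* Along a calibrated trajectory from $\mathcal W$, $p$ never vanishes. Otherwise $p\equiv0$ by (8), and $V$ would be constant along an orbit converging to a zero of $f$, where $V\in\{0,V(x_2)\}$. So $V$ decreases strictly and the trajectory stays in $\mathcal W$. Its limit can then only be $x_u$, and it eventually stays in $B_+$.

For $y\in B_+$, let $\Lambda_T(y)$ be the state reached by running (8) backward for time $T$ from $(y,\nabla V(y))$, when this is defined. Then $x_0=\Lambda_T(x(T))$ whenever $x(T)\in B_+$. Let $\mathcal W_0$ consist of the points of $\mathcal W$ that have a unique calibrated trajectory, with $D\Lambda_T(x(T))$ invertible for some $T$ such that $x([T,\infty))\subset B_+$.

Uniqueness holds wherever $V$ is differentiable. Rademacher's theorem, and Sard's theorem for the maps $\Lambda_T$ with $T\in\mathbb N$, show that $\mathcal W\setminus\mathcal W_0$ is null.

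Let $x_0\in\mathcal W_0$. Calibrated trajectories from points tending to $x_0$ have bounded initial costates, and their limits are calibrated. They therefore converge, on bounded time intervals, to the one from $x_0$. By the inverse function theorem, their states at time $T$ are given by the smooth local inverse of $\Lambda_T$. After time $T$ they follow the asymptotically stable field $f-\nabla V$ in $B_+$. Thus $\mathcal W_0$ is open, and $V=J_T+V(x(T))$ is smooth on it.

We also have $x(t_1)\in\mathcal W_0$ for every $t_1>0$. A second calibrated trajectory from $x(t_1)$ would give a second one from $x_0$. Take $T>t_1$ large, and suppose that $D\Lambda_{T-t_1}(x(T))$ is singular. Then the linearization of (8) has a nonzero solution with

$$\delta x(t_1)=0,\qquad\delta p(T)=D^2V(x(T))\,\delta x(T).$$

Extend $\delta x$ by zero to $[0,t_1]$. Integration by parts shows that the second variation of $J_T+V(x(T))$ vanishes on this extension. Since the second variation is nonnegative, the extension minimizes it and solves the Jacobi equation on all of $[0,T]$. It must then vanish identically, a contradiction.

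*The extension.* On $\mathcal W_0$ we have $\nabla V=p\neq0$, and differentiating the calibration identity gives $H(x,\nabla V)=0$. So $\sqrt V$ solves (6) and extends $\psi$ to $\mathcal W_0\cup B_0$. Take for $U$ a bounded neighborhood of the closure of the trajectory from $x_0$, with $\overline U\subset\mathcal W_0\cup B_0$. ∎

## IV. Translation and decision

### A. The layered controller in any dimension

Fix a barrier coordinate. Introduce the transport time $ds=a\,dt$, write a prime for $d/ds$ along trajectories, and write $\|\cdot\|$ for the $L^2(ds)$ norm. Let $\Pi(x)$ be the orthogonal projection onto $b(x)^\perp$. Every input decomposes uniquely as

$$u=\rho\,b\,d+\sqrt a\,w,\qquad d\in\mathbb R,\quad w\perp b.$$

With $z:=\varphi(x)$, the dynamics of $z$ and the energy become

$$z'=z+d,\qquad J=\frac12\int(\rho d^2+|w|^2)\,ds.\tag{9}$$

With $\eta:=z'+z$ and $M:=G\Pi/\sqrt a$, the full state obeys

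$$x'=X(x)+N(x)\eta+M(x)w.\tag{10}$$

Conversely, a solution of (10) with arbitrary $L^2$ inputs $(\eta,w)$ is a plant trajectory. It satisfies $z'=-z+\eta$, and the orthogonal component of its input is $\Pi w$.

The *layered controller* sets $w=0$ and chooses $d$ to minimize $\|d\|^2$ subject to $z'=z+d$, $z(0)=\varphi_0$ and $z(S)=-\varepsilon$. This is the decision problem of [6]. Its solution is

$$\bar z_S=\alpha e^{-s}-\beta e^{s-S},\qquad\bar d_S=-2\alpha e^{-s},\qquad\bar\eta_S=-2\beta e^{s-S},\tag{11}$$

where

$$\alpha=\frac{\varphi_0+\varepsilon e^{-S}}{1-e^{-2S}},\qquad\beta=\frac{\varepsilon+\varphi_0e^{-S}}{1-e^{-2S}}.$$

Put $\nu_S:=2\alpha\beta e^{-S}$ and $r_\nu(z):=\sqrt{z^2+2\nu}$. Then $\bar z_S'=-r_{\nu_S}(\bar z_S)$. In feedback form the decision is $d=-z-r_{\nu_S}(z)$, which tends uniformly to $-2[z]_+$.

Let $\bar x_S$, $u_S$ and $\tau_S=\int_0^Sds/a(\bar x_S)$ be the layered trajectory, input and physical duration. The *excess energy* is

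$$\Gamma_S:=J_{\tau_S}(u_S)-V^\varepsilon_{\tau_S}(x_0).$$

Below, constants $C$ and $O(\cdot)$ may depend on the plant, $U$, $\varphi$, $x_0$ and $\varepsilon$, but not on the horizon or the input.

**Lemma 1 (Long layered trajectories).** *Let $(x_0,\varepsilon)$ be admissible, and let $g$ be smooth near $\overline U$. There is $c\in(0,1)$ such that the following hold for all large $S$, with $\omega(s):=e^{-cs}+e^{-c(S-s)}$.*

1. *$\bar x_S$ stays in a fixed compact subset of $U$, and $|\bar x_S-x_u|\le C\omega$.*
2. *$\frac d{dS}\int_0^Sg(\bar x_S)\,ds=g_*+O(e^{-cS/2})$.*
3. *If $\theta:=\|\eta-\bar\eta_S\|+\|w\|\le1/C$, the solution $x$ of (10) from $x_0$ stays in $U$ on $[0,S]$, and $\|x-\bar x_S\|\le C\theta$. Moreover, $\Delta[g]:=\int_0^S(g(x)-g(\bar x_S))\,ds$ satisfies*

$$\Delta[g]=\lambda\nabla g_*^\top A^{-1}\int_0^S\big(N_*(\eta-\bar\eta_S)-M_*w\big)\,ds+O(\theta).\tag{12}$$

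*Proof:* In this proof, measure states with an inner product for which $\langle\mathcal Ay,y\rangle\le-2c|y|^2$, with $0<c<1$. In a small ball about $x_u$, every solution of (10) obeys

$$|x-x_u|'\le-c|x-x_u|+C(|\eta|+|w|).\tag{13}$$

*Proof of 1).* On bounded intervals $\bar\eta_S\to0$, so $\bar x_S$ tends to the orbit of $X$ from $x_0$. It thus lies in the ball of half the radius at some fixed time $s_1$. Since $|\bar\eta_S|\le Ce^{s-S}$, (13) gives the claim on $[s_1,S-s_2]$ for a fixed large $s_2$.

Consider a locally uniform subsequential limit of $\sigma\mapsto\bar x_S(S+\sigma)$ on $(-\infty,-s_2]$. It satisfies $\varphi=-\varepsilon e^\sigma$, solves $x'=X-2\varepsilon e^\sigma N=f/a$, and tends to $x_u$ as $\sigma\to-\infty$. It is therefore the unstable branch of Definition 5. That branch solves the same equation inside $U$ up to $\sigma=0$, and continuous dependence covers $[S-s_2,S]$.

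*Proof of 2).* The variational matrix of (10) along $\bar x_S$ is $\mathcal A+O(\omega)$, and $\int\omega\le2/c$. By Gronwall's inequality, its transition matrix from $\sigma$ to $s\ge\sigma$ is $O(e^{-c(s-\sigma)})$.

The function $\zeta_1:=\partial_S\bar x_S$ solves the variational equation with zero initial value and forcing $O(e^{s-S})$, so $\zeta_1=O(e^{s-S})$. The function $\zeta_2:=(\partial_S+\partial_s)\bar x_S$ has bounded initial value and forcing $-2(d\beta/dS)e^{s-S}N=O(e^{-S})$, so $\zeta_2=O(e^{-cs})$. The derivative in 2) equals

$$g(\bar x_S(S/2))+\int_0^{S/2}\nabla g\cdot\zeta_1\,ds+\int_{S/2}^S\nabla g\cdot\zeta_2\,ds,$$

and the claim follows.

*Proof of 3).* Put $\delta:=x-\bar x_S$ and $j:=|\eta-\bar\eta_S|+|w|$. While $\delta$ is small,

$$\delta'=\mathcal A\delta+N_*(\eta-\bar\eta_S)+M_*w+O\big((\omega+|\delta|)(|\delta|+j)\big).\tag{14}$$

Hence $|\delta|'\le(-c+C\omega)|\delta|+Cj$. The inequalities of Gronwall and Young give $\sup|\delta|+\|\delta\|\le C\theta$, so $\delta$ stays small on $[0,S]$. The remainder in (14) then has integral $O(\theta)$. Integrating (14) gives

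$$\int_0^S\delta\,ds=-\mathcal A^{-1}\int_0^S\big(N_*(\eta-\bar\eta_S)+M_*w\big)\,ds+O(\theta).$$

The matrix $I-2N_*\nabla\varphi_*^\top$ in (3) is an involution that reverses $N_*$ and fixes the columns of $M_*$. Thus $\mathcal A^{-1}N_*=-\lambda A^{-1}N_*$ and $\mathcal A^{-1}M_*=\lambda A^{-1}M_*$. Finally, $g(x)-g(\bar x_S)=\nabla g_*\cdot\delta+O((\omega+|\delta|)|\delta|)$, which gives (12). ∎

Taking $g=1/a$ in part 2) yields

$$\frac{d\tau_S}{dS}=\frac1\lambda+O(e^{-cS/2}).\tag{15}$$

Every large horizon is therefore some $\tau_S$, and $\tau_S-S/\lambda$ converges. In particular, $\nu_Se^{\lambda\tau_S}$ has a finite positive limit.

**Lemma 2 (Energy identity).** *Let $\nu>0$ and let $R:\mathbb R\to\mathbb R$ be continuous. For a trajectory in $\overline U$ from $x_0$ to the level $-\varepsilon$, put*

$$Q:=z+r_\nu(z),\qquad v:=z'+r_\nu(z),\qquad E:=\int(\rho v^2+|w|^2)\,ds.$$

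*With $\Phi(\nu):=\int_{-\varepsilon}^{\varphi_0}R(z)(z+r_\nu(z))\,dz$, its energy is*

$$J=\Phi(\nu)-\nu\int R(z)\,ds+\frac E2+\int\big(\rho(x)-R(z)\big)\Big(\frac{Q^2}2-vQ\Big)ds.\tag{16}$$

*Proof:* Since $d=v-Q$ and $Q(r_\nu-z)=2\nu$,

$$\tfrac12(d^2-v^2)=\tfrac12Q^2-vQ=-Qz'-\nu.$$

Multiply the last expression by $R(z)$ and the middle one by $\rho-R(z)$. Adding, integrating and using (9) gives (16). ∎

For the layered trajectory with $\nu=\nu_S$, we have $v=0$ and $E=0$.

### B. When translation and optimization commute

We begin with finite horizons.

**Theorem 2 (Exact commutation).** *Suppose that, on all of $\overline U$, $\rho$ is a continuous function of $\varphi$ and $q$ is constant. Then $\Gamma_S=0$ for all $x_0,\varepsilon,S$ whose layered trajectory stays in $U$. Conversely, if this conclusion holds and $G_*$ has rank $n$, then both conditions hold near $x_u$.*

*Proof:* Stop a feasible trajectory when it first reaches the level $-\varepsilon$, at a time $t\le\tau_S$. Apply (16) with $\nu=\nu_S$ and $\rho=R(\varphi)$. The last term vanishes, and $\int R(z)\,ds=qt$. Hence

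$$J\ge\Phi(\nu_S)-\nu_Sq\tau_S=J_{\tau_S}(u_S).$$

For the converse, consider $f_\nu:=f-a(\varphi+r_\nu(\varphi))N$. Along its orbits $z''=z$, so each orbit segment from $\{\varphi>0\}$ to $\{\varphi<0\}$ is a layered trajectory. As $\nu\to\infty$, $f_\nu/\sqrt{2\nu}$ tends to $-aN$, which is transverse to the barrier. Thus every point near $x_u$ is interior to such a segment for all large $\nu$, and the segment lies where $G$ has rank $n$.

The segment is optimal and $G^\top$ is injective, so the maximum principle holds in normal form. The relation $u=-G^\top p$ forces

$$p=p_\nu(x):=\rho\,(\varphi+r_\nu(\varphi))\nabla\varphi,\qquad H(x,p_\nu(x))=-\nu q(x).$$

Conservation of $H$ gives $f_\nu\cdot\nabla q=0$ for all large $\nu$. Hence $f\cdot\nabla q=N\cdot\nabla q=0$, and so $X\cdot\nabla q=0$. As $x_u$ attracts the nearby orbits of $X$, $q$ is constant near $x_u$.

Now differentiate $H(x,p_\nu(x))=\text{const}$ and compare with the costate equation. This gives $(Dp_\nu-Dp_\nu^\top)f_\nu=0$, that is,

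$$(\nabla\varphi\cdot f_\nu)\nabla\rho=(\nabla\rho\cdot f_\nu)\nabla\varphi.$$

Since $\nabla\varphi\cdot f_\nu=-ar_\nu\ne0$, the gradients of $\rho$ and $\varphi$ are parallel. So $\rho$ is locally a smooth function of $\varphi$. ∎

For the scalar plant $\dot x=f(x)+u$, on an interval with $f'>0$ on $\overline U$, the choice $\varphi=f$ gives $a=b=f'$ and $q=1$. On such intervals, the finite-horizon loss found in [6] disappears after a change of barrier coordinate.

At long horizons the time weight drops out, and full actuation is no longer needed.

**Theorem 3 (Characterization of asymptotic commutation).** *Let $\varphi$ be a barrier coordinate.*

1. *If $\varphi$ is balanced and $(x_0,\varepsilon)$ is admissible, then $J_{\tau_S}(u_S)$ and $V^\varepsilon_{\tau_S}(x_0)$ both tend to $\Phi(0)=2\int_0^{\varphi_0}R(z)z\,dz$.*
2. *In general, for $x_0$ near $x_u$ with $\varphi_0>0$ and for $\varepsilon$ small, $V_\tau^\varepsilon(x_0)\to\psi(x_0)^2$. Moreover, along the closed loop of $u_\varphi$ from $x_0$,*
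$$\lim_{S\to\infty}\Gamma_S=\frac12\int_0^\infty|u_\varphi-u_\psi|^2\,dt.\tag{17}$$
3. *The following are equivalent:*
   - *(a) the limit (17) vanishes for all such $x_0$ in some neighborhood of $x_u$;*
   - *(b) $\varphi=h(\psi)$ on $\{\psi\ge0\}$ near $x_u$, for a smooth $h$ with $h'(0)>0$;*
   - *(c) $\varphi$ is balanced on some neighborhood of $x_u$.*

*Proof:* Let $x_\infty$ be the orbit of $X$ from $x_0$, so that $\varphi(x_\infty(s))=\varphi_0e^{-s}$. For any admissible pair, (11) and dominated convergence give

$$J_{\tau_S}(u_S)\longrightarrow J_\varphi(x_0):=2\varphi_0^2\int_0^\infty\rho(x_\infty(s))e^{-2s}ds\le\rho_+\varphi_0^2.\tag{18}$$

This limit is the energy spent by $u_\varphi$.

*Proof of 1).* Substituting $z=\varphi_0e^{-s}$ gives $J_\varphi(x_0)=\Phi(0)$. Take a feasible trajectory that first reaches the level $-\varepsilon$ at transport time $L$, and let $s_0$ be the first zero of $z$. On $[0,s_0]$ we have $\rho=R(z)$ and $\frac12d^2=\frac12\eta^2-2zz'$, so this part costs at least $\Phi(0)$. On the remaining part, $-\varepsilon=\int_{s_0}^Le^{L-s}d(s)\,ds$. By Cauchy–Schwarz,

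$$J\ge\Phi(0)+\rho_-\varepsilon^2e^{-2L}.\tag{19}$$

Since $u_S$ is feasible for large $S$, 1) follows.

*Proof of 2).* Take a feasible input with $J\le\psi(x_0)^2$. Up to the first zero of $z$, we have $\|\eta\|^2=\|d\|^2-2\varphi_0^2$. Hence $\|\eta\|+\|w\|\le C\psi(x_0)$ on that interval, with $C$ independent of $x_0$. If $x_0$ is close to $x_u$, (13) keeps this part of the trajectory in a small ball where $\psi$ is defined and has the same zeros as $\varphi$. Then (5) gives $J\ge\psi(x_0)^2$. Thus $V_\tau^\varepsilon(x_0)\ge\psi(x_0)^2$.

For the reverse bound, apply $u_\psi$ for a time $T$, and then the layered controller of $\varphi$. Every large horizon can be matched by (15), and (18) gives

$$\limsup_{\tau\to\infty}V^\varepsilon_\tau(x_0)\le\psi(x_0)^2+\rho_+\varphi(x(T))^2.$$

Let $T\to\infty$. Finally, integrating (5) along the closed loop of $u_\varphi$ shows that $J_\varphi(x_0)-\psi(x_0)^2$ equals the right side of (17).

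*Proof of 3).* Assume (a). Then $u_\varphi=u_\psi$ on $\{\psi>0\}$ near $x_u$. The field $Z:=f+\frac12Gu_\psi$ preserves $\psi$ by (6). On $\{\psi>0\}$ it equals $f+\frac12Gu_\varphi$, so it preserves $\varphi$ as well.

On the level $\psi=0$ we have $Z=f$, and $x_u$ is exponentially stable within that level. Exponentially stable equilibria persist under perturbation. So each nearby level $\psi=z$ contains an equilibrium $y(z)$ of $Z$, smooth in $z$, which attracts all points of that level in a fixed neighborhood of $x_u$. Following these orbits gives $\varphi=h(\psi)$ for $\psi\ge0$, where $h(z):=\varphi(y(z))$. Comparing gradients at $x_u$ gives $h'(0)>0$. This proves (b).

Under (b), $\rho=\psi/(h(\psi)h'(\psi))$ on the starting side. This is a smooth positive function of $\psi=h^{-1}(\varphi)$, which proves (c).

Under (c), apply 1) and 2) on a smaller $U$. The right side of (17) does not depend on $U$, so (a) follows. ∎

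### C. The size of the excess energy

For a balanced coordinate, the leading loss is determined by the gradient of the time weight at the saddle. Define

$$k_\varphi:=G_*^\top A^{-\top}\nabla q_*\in\mathbb R^m.$$

**Theorem 4 (Sharp rate).** *Let $\varphi$ be balanced and $(x_0,\varepsilon)$ admissible. As $S\to\infty$, $\nu_Se^{\lambda\tau_S}$ tends to a positive constant, and*

$$\Gamma_S=\tfrac12\,\nu_S^2\big(|k_\varphi|\sqrt{\tau_S}+O(1)\big)^2.\tag{20}$$

*Thus $\Gamma_S\sim\frac12|k_\varphi|^2\tau_S\nu_S^2$ if $k_\varphi\ne0$, and $\Gamma_S=O(e^{-2\lambda\tau_S})$ if $k_\varphi=0$.*

*Proof:* The first claim was noted after (15). Write $\nu=\nu_S$, $\tau=\tau_S$ and $k=k_\varphi$. We compare each competitor with the layered trajectory of the same transport duration, and then correct for the physical duration.

*Step 1: equal transport durations.* Consider a trajectory in $\overline U$ from $x_0$ to the level $-\varepsilon$, with energy $J\le C$, large transport duration $L$ and physical duration $t$. Apply Lemma 2 with parameter $\nu_L$.

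The smooth function $\rho-R(\varphi)$ vanishes on $\{\varphi\ge0\}$, and $\nabla\varphi\neq0$. It is therefore $O(\varphi^4)$ on $\overline U$. For $z<0$ we have $0<Q\le\nu_L/|z|$. Also,

$$\|z\|^2+\|z'\|^2=\|d\|^2+\varepsilon^2-\varphi_0^2\le C.$$

The last integrand in (16) is $O(\nu_L^2z^2+\nu_L|zv|)$, so

$$J=\Phi(\nu_L)-\nu_L\int_0^LR(z)\,ds+\frac E2+O(\nu_L^2+\nu_L\sqrt E).\tag{21}$$

Define $F(L):=\Phi(\nu_L)-\nu_L\int_0^LR(\bar z_L)\,ds$. By (21), $J_{\tau_L}(u_L)=F(L)+O(\nu_L^2)$. Since

$$\frac{d\Phi}{d\nu}(\nu_L)=\int_{-\varepsilon}^{\varphi_0}\frac{R(z)}{r_{\nu_L}(z)}\,dz=\int_0^LR(\bar z_L)\,ds,$$

part 2) of Lemma 1 gives

$$\frac{dF}{dL}=-\nu_L\big(\rho_*+O(e^{-cL/2})\big).\tag{22}$$

With $\Delta$ taken relative to $\bar x_L$, we have

$$J=F(L)+\frac E2-\nu_L\Delta[R\circ\varphi]+O(\nu_L^2+\nu_L\sqrt E),\qquad t=\tau_L+\Delta[1/a].\tag{23}$$

Let $\xi:=z-\bar z_L$, which vanishes at $0$ and $L$. Expanding the square shows that $\|v\|^2-\|z'\|^2-\|z\|^2$ depends only on $L$ and the endpoints. Since $v=0$ for $\bar z_L$ and $\bar z_L''=\bar z_L$, it follows that

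$$\|v\|^2=\|\xi'\|^2+\|\xi\|^2=\|\xi'+\xi\|^2=\|\eta-\bar\eta_L\|^2.\tag{24}$$

When $E$ is small, part 3) of Lemma 1 therefore applies with $\theta\le C\sqrt E$. In particular, $|\Delta[g]|\le C\sqrt{LE}$ for each fixed smooth $g$.

*Step 2: expansion for nearby competitors.* Suppose that

$$E\le C\nu^2S,\qquad|L-S|\le C\nu S.\tag{25}$$

Then $\nu_L=\nu(1+O(\nu S))$. By (15), (22) and $q_*=\lambda\rho_*$,

$$F(S)-F(L)=-\nu q_*(\tau-\tau_L)+O(\nu^2).$$

Put $g:=R\circ\varphi-q_*/a$. Then (23) gives

$$J_\tau(u_S)-J=\nu\Delta[g]-\frac E2-\nu q_*(\tau-t)+O(\nu^2+\nu\sqrt E).\tag{26}$$

We have $\lambda\nabla g_*=\nabla q_*$ and $\int(\eta-\bar\eta_L)\,ds=\int\xi\,ds$. Set $k_1:=k\cdot b_*/|b_*|$ and $k_2:=\Pi_*k$, so that $|k|^2=k_1^2+|k_2|^2$. Since $|b_*|^2=\lambda/\rho_*$, (12) becomes

$$\Delta[g]=\frac1{\sqrt\lambda}\int_0^L\big(k_1\sqrt{\rho_*}\,\xi-k_2\cdot w\big)\,ds+O(\theta).\tag{27}$$

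*Step 3: every competitor that is no worse satisfies (25).* Take a feasible trajectory with energy at most $J_\tau(u_S)$, and stop it when it first reaches the level $-\varepsilon$. Then $t\le\tau$, so $L\le CS$.

Since $J_\tau(u_S)\to\Phi(0)$, (19) forces $L\to\infty$, uniformly over these competitors. Then (21), $\Phi(\nu_L)\ge\Phi(0)$ and $\nu_LL\to0$ force $E\to0$. So Step 1 applies, and (23) with Young's inequality gives

$$F(L)-F(S)+\frac E4\le C(\nu_L^2L+\nu^2),\qquad\tau_L-\tau\le C\sqrt{LE}.\tag{28}$$

If $L\ge S$, the second inequality and (15) give $L-S\le C\sqrt{SE}$. By (22), $F(S)-F(L)\le C\nu\sqrt{SE}$. The first inequality then gives $E\le C\nu^2S$, and (25) follows.

If $L<S$, (22) gives $F(L)-F(S)\ge\nu_L\min\{1,S-L\}/C$. By (28), $\min\{1,S-L\}\le C\nu_LL\to0$. Hence $\nu_L\le C\nu$, and (28) again gives (25).

*Step 4: the upper bound.* Keep the competitor of Step 3, and let $\chi:=\bar z_L/r_{\nu_L}(\bar z_L)$. Then $|\chi|\le1$ and $\chi'=\chi^2-1$. The second derivative of $r_{\nu_L}$ is at most $(2\nu_L)^{-1/2}$, so

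$$v=\xi'+r_{\nu_L}(z)-r_{\nu_L}(\bar z_L)=\xi'+\chi\xi+O(\xi^2/\sqrt\nu).$$

Multiply by $\chi$ and integrate by parts. By (24) and (25),

$$\int_0^L\xi\,ds=\int_0^L\chi v\,ds+O(E/\sqrt\nu)=\int_0^L\chi v\,ds+O(\sqrt E).$$

Lemma 1 also gives $\|\sqrt{\rho(x)}-\sqrt{\rho_*}\|\le C$. We may therefore replace $\sqrt{\rho_*}\,\xi$ by $\chi\sqrt{\rho(x)}\,v$ in (27), with error $O(\sqrt E)$. Cauchy–Schwarz and $L/\lambda=\tau+O(1)$ give

$$\Delta[g]\le(|k|\sqrt\tau+C)\sqrt E.$$

Insert this in (26), use $t\le\tau$, and maximize over $\sqrt E$. Taking the supremum over competitors yields

$$\Gamma_S\le\tfrac12\nu^2(|k|\sqrt\tau+C)^2.$$

*Step 5: the lower bound.* Since $\Gamma_S\ge0$, we may assume $k\neq0$. For $L\in[S-1,S+1]$, drive (10) with $\eta=\bar\eta_L+\xi'+\xi$ and the constant input $\tilde w$, where

$$\xi(s)=\frac{\nu k_1}{\sqrt{\lambda\rho_*}}\min\{1,s,L-s\},\qquad\tilde w=-\frac{\nu k_2}{\sqrt\lambda}.$$

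Here $\theta=O(\nu\sqrt S)$ and $z=\bar z_L+\xi$. By Lemma 1, the trajectory stays in $U$ and ends at the level $-\varepsilon$. Its physical duration is continuous in $L$ and equals $\tau_L+O(\nu S)$. By (15) and the intermediate value theorem, this duration equals $\tau$ for some $L$ with $|L-S|\le C\nu S$. Fix that $L$.

We have $|v|\le|\xi'|+|\xi|\le C\nu$, $\int|\rho(x)-\rho_*|\,ds\le C$ and $|\Pi\tilde w|\le|\tilde w|$. By (24),

$$E\le\rho_*\|v\|^2+\|\tilde w\|^2+C\nu^2\le\nu^2(|k|^2\tau+C).$$

Thus (25) holds. Formula (27), applied with the input $\tilde w$, gives $\Delta[g]=\nu|k|^2\tau+O(\nu\sqrt\tau)$. Now (26) with $t=\tau$ yields

$$\Gamma_S\ge\tfrac12\nu^2|k|^2\tau-C\nu^2\sqrt\tau.$$

Together with Step 4, this proves (20). ∎

**Corollary 1 (Scalar wells).** *For a smooth scalar double well with $G=1$ and $\varphi=x-x_u$, as in [6],*

$$\Gamma_S=\tfrac12\nu_S^2\big(|f''(x_u)|\sqrt{\tau_S}+O(1)\big)^2.$$

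*Proof:* Here $q=a^2$ and $a'(x_u)=f''(x_u)/2$, so $k_\varphi=f''(x_u)$. ∎

The bound proved in [6] is $\Gamma_S\le\nu_S\max_{\overline U}a$. For $f=x-x^3$, Corollary 1 replaces it by $O(\nu_S^2)$.

We can also optimize over the representation. Let $b_\psi:=G_*^\top\nabla\psi_*$, and let $\kappa$ be the length of the component of $k_\psi$ orthogonal to $b_\psi$. This number depends only on the plant.

**Corollary 2 (Optimizing the coordinate).**

1. *If $\kappa=0$, which always holds for $m=1$, put $\gamma:=k_\psi\cdot b_\psi/\lambda$. On a small enough $U$, the coordinate $\varphi=\psi+\gamma\psi^2/2$ has $\Gamma_S=O(e^{-2\lambda\tau_S})$ for every admissible pair.*
2. *If $\kappa>0$, every barrier coordinate has admissible pairs arbitrarily close to $(x_u,0)$ for which $\liminf_{S\to\infty}\Gamma_S/(\tau_Se^{-2\lambda\tau_S})>0$.*

*Proof:* If $\varphi=h(\psi)$ on the starting side, the time weights there satisfy $q_\varphi=(\psi/h(\psi))^2q_\psi$. Differentiating at $x_u$ and using $A^{-\top}\nabla\psi_*=\nabla\psi_*/\lambda$ gives

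$$k_\varphi=\frac1{h'(0)^2}\Big(k_\psi-\frac{h''(0)}{h'(0)}\,b_\psi\Big).$$

Since $|b_\psi|^2=\lambda$, 1) follows from Theorem 4.

For 2), if condition (b) of Theorem 3 fails, then $\Gamma_S$ has a positive limit for pairs arbitrarily close to $(x_u,0)$. If it holds, then $k_\varphi\ne0$, and Theorem 4 applies on a smaller $U$. Restoring the original $U$ can only increase $\Gamma_S$. ∎

As an example, take

$$\dot y_1=(1+y_2)y_1+u_1,\qquad\dot y_2=-y_2+u_2.$$

The signed distance $\varphi=y_1$ has $\rho=1+y_2$. The coordinate $\varphi=y_1e^{y_2}$ has constant transport rate, but $\rho=e^{-2y_2}/(1+y_1^2)$. Neither is balanced, so each leaves a positive residual from states arbitrarily near the saddle. Matching terms in (6) gives $\psi=y_1(1+y_2/3)+O(|y|^3)$, and hence $\kappa=2/3$. The rate $\tau e^{-2\tau}$ is therefore attained by $\psi$, and no barrier coordinate improves its order for all nearby states.

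**Corollary 3 (Crossing from inside the well).** *In a fully actuated double well, let $x_0\in\mathcal W_0$, let $\psi$ be as in Theorem 1, and let $\varepsilon$ be small. For large $S$, the layered controller of $\psi$ steers $x_0$ into $\mathcal B_1$. Its energy tends to $V(x_0)$, the infimum over all inputs and horizons with no state constraint.*

*Proof:* By Theorem 1 and Lemma 1, the trajectory ends in $U\cap\{\psi<0\}\subset\mathcal B_1$. Since $\rho=1$, its energy is $\alpha^2(1-e^{-2S})$, which tends to $\psi(x_0)^2=V(x_0)$. ∎

## V. Conclusions and future work

At a smooth actuated saddle with one unstable direction, a single linear world model supports asymptotically optimal crossing in every dimension. Near the saddle, this requires the barrier coordinate to have the level sets of the canonical coordinate on the starting side. One dimension hides the requirement, because every coordinate meets it. In general, the canonical coordinate depends on $G$ through (6), so the free dynamics alone do not determine it.

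Once the level sets are correct, the time weight controls the remaining loss. Its gradient at the saddle gives the coefficient of $\tau\nu_S^2$. A reparametrization removes that term when $\kappa=0$, and in particular for single-input plants, while no barrier coordinate removes it when $\kappa>0$.

Three cases remain open: barriers organized by periodic or chaotic sets, exact finite-horizon commutation without full actuation, and the extension of Theorem 1 to underactuated wells.
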